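\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\law}{\overset{\mathcal L}{\longrightarrow}}

\begin{document}

\title{On sharp asymptotics of drift estimation for reflected fractional Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the maximum likelihood estimator of the drift $\alpha\in\R$ of a reflected fractional Ornstein-Uhlenbeck process with Hurst parameter $H\neq\frac12$, observed up to time $T$. For every $\alpha$, the logarithm of the probability of an error above a fixed level has exact order $-T^\vt$, where $\vt=2/(1+2H)$ for $H<\frac12$ and $\vt=(4-4H)/(3-2H)$ for $H>\frac12$. No estimator achieves a higher order at two separated parameter values. We also find the rate and the limit law for every $\alpha$, and decide when the moments converge. For $\alpha>0$ the Cram\'er-Rao bound is attained asymptotically, which answers a question of Lee and Song. The studentized estimator is asymptotically standard normal if and only if $\alpha\ne0$. Finally, we determine the growth and the tail of the duration of the sequential estimation plan.
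\end{abstract}

\noindent{\it Keywords: Reflected fractional Ornstein-Uhlenbeck processes, maximum likelihood estimator, large deviations, small ball probabilities, Cram\'er-Rao bound, sequential estimation.}

\noindent{\it AMS Subject Classifications:} Primary 60G22; secondary 62M09, 62F12, 60F10

\section{Introduction}

We are concerned with the accuracy of the maximum likelihood estimator (MLE) for the drift of a reflected fractional Ornstein-Uhlenbeck (RFOU) process. Lee and Song \cite{LS} studied this process as a heavy traffic model for queues with dependent input and impatient customers, where the drift is the abandonment rate. We shall see that the boundary changes the statistical problem substantially. It makes estimation easier when $H<\frac12$ and harder when $H>\frac12$.

The model is as follows. Let $W$ be a standard fractional Brownian motion with known Hurst parameter $H\in(0,\frac12)\cup(\frac12,1)$, and let
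\begin{equation}\label{model}
dX_t=-\alpha X_t\,dt+\sigma\,dW_t+dL_t,\qquad X_t\ge0,\qquad X_0=x\ge0 .
\end{equation}
Here $L$ is continuous and non-decreasing, $L_0=0$, and $\int_0^\infty X_t\,dL_t=0$. The constant $\sigma>0$ is known. After dividing the equation by it we may take $\sigma=1$, and we do so throughout. As in \cite{LS}, the unknown $\alpha\in\R$ is estimated from $(X_t,L_t)_{t\le T}$. We write $\ta_T$ for the MLE and $I_T$ for the observed information.

For the process without reflection, the MLE was analyzed in \cite{KL}. When $\alpha>0$, its error multiplied by $\sqrt T$ is asymptotically $N(0,2\alpha)$, whatever the value of $H$ (see \cite{BK,CT}). For $H>\frac12$ it satisfies a large deviation principle with speed $T$ \cite{BCS}. When $\alpha<0$ the limit is a Cauchy law \cite{Ta}. Local asymptotic normality for ergodic nonlinear equations without reflection was proved in \cite{LNT} for $H>\frac12$ and in \cite{Ch} for $\frac14<H<\frac12$. In \cite{Ch,CT} it was found that a non-zero stationary mean can produce the rate $T^{1-H}$ when $H<\frac12$. For the reflected process with $H=\frac12$ we refer to \cite{Bo,JY}.

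For the model \eqref{model}, the authors of \cite{LS} derived the likelihood and the MLE. Their main asymptotic results, Theorems 4.11 and 4.12, state that $\ta_T\to\alpha$ a.s.\ and that $\sqrt{I_T}(\ta_T-\alpha)$ is asymptotically standard normal. These appear to be the best results available for this estimator. They do not identify the order of $I_T$, and hence give no exact rate. In \cite[Section 5]{LS} it is left open whether the bias and the variance decay fast enough for the MLE to attain the Cram\'er-Rao bound.

To describe our results, put
\begin{equation}\label{exps}
\rho=\max(1,2-2H),\qquad
\nu=\begin{cases}\frac1{2H},&H<\frac12,\\[2pt] 2-2H,&H>\frac12,\end{cases}\qquad
\vt=\frac{2\nu}{1+\nu}=\begin{cases}\frac2{1+2H},&H<\frac12,\\[2pt] \frac{4-4H}{3-2H},&H>\frac12.\end{cases}
\end{equation}
Note that $\vt<\rho<2$, that $\vt>1$ for $H<\frac12$, and that $\vt<1$ for $H>\frac12$. Our first main result, Theorem \ref{speed}, gives the exact speed of strong consistency. For all $\alpha\in\R$ and $\eps>0$,
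\[
-\log\P_\alpha\big(|\ta_T-\alpha|>\eps\big)\ \asymp\ -\log\P_\alpha\Big(\sup_{t\ge T}|\ta_t-\alpha|>\eps\Big)\ \asymp\ T^\vt ,
\]
where $\asymp$ means that the ratio stays between two positive constants for large $T$. This speed is optimal among all estimators, and it always differs from the classical speed $T$.

Our second main result, Theorem \ref{limit}, gives the limit law of the MLE for every $\alpha$. For $\alpha>0$ the rate is $T^{\rho/2}$, the limit is normal, all moments converge, and the Cram\'er-Rao bound is attained. When $H>\frac12$ the asymptotic variance is strictly larger than the value $2\alpha$ of the free process. For $\alpha=0$ the rate is $T$. For $\alpha<0$ the rate is $e^{|\alpha|T}$, and the limit has all moments if $H<\frac12$ but no finite absolute moment of positive order if $H>\frac12$. We also show that the normal limit in \cite[Theorem 4.12]{LS} holds exactly when $\alpha\ne0$, so that the case $\alpha=0$ has to be removed from that statement. The only result of \cite{LS} on which our proofs rely is the likelihood formula.

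Section \ref{moti} explains informally where the exponent $\vt$ comes from. Section \ref{prelim} contains the analytic and Gaussian tools. In Section \ref{main} we estimate the observed information and prove the two main theorems. Section \ref{seq} treats the duration of the sequential plan. The comparison of asymptotic variances is proved in the Appendix.

\section{Motivation of the exponents}\label{moti}

This section is heuristic and is not used in the proofs. When the information is about $u$, an error of fixed size has probability about $e^{-cu}$. Large errors therefore come from paths that carry little information, and such paths stay near the boundary.

Let $H<\frac12$. The noise stays in a strip of width $r$ with probability about $\exp(-Tr^{-1/H})$. Since $X$ is non-negative, its average is then of order $r$, and the information is of order $r^2T^{2-2H}$. The two costs balance at $T^{2/(1+2H)}$.

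Let $H>\frac12$. Now a long downward trend of slope $K$ is cheaper, having probability about $\exp(-K^2T^{2-2H})$. The boundary absorbs the trend. In queueing terms, the buffer is almost always nearly empty, so that few abandonments are seen. Excursions have length about $K^{-1/(1-H)}$, and the information is of order $TK^{-1/(1-H)}$. The costs balance at $T^{(4-4H)/(3-2H)}$. A related dichotomy is known for persistence probabilities of stationary Gaussian processes \cite{DM,FFN}.

\section{Preliminaries on fractional calculus and fractional Brownian motion}\label{prelim}

The letters $c,C$ denote positive constants that may change from line to line. In this section they depend only on $H$. Later they may also depend on fixed quantities such as $\alpha,x,\eps$, but never on $T$. We set
\[
c_H=\Gamma(2H+1)\sin\pi H,\qquad \lambda_H=\frac{2H\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)},\qquad a_H=\frac{|\cot\pi H|}{4\pi H}.
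\]

\subsection{Fractional calculus}

There is a standard Brownian motion $B$, with the same filtration as $W$, such that $W_t=\int_0^tK_H(t,s)\,dB_s$. The integral operator $K_H$ is an isometry from $L^2(0,T)$ onto the Cameron-Martin space of $(W_t)_{t\le T}$ (see \cite{DU}), whose norm we denote by $\|\cdot\|_\CM$. Define
\[
\cA f(t)=\Big(K_H^{-1}\int_0^\cdot f\Big)(t)=c_H^{-1/2}\,t^{H-\frac12}D_{0+}^{H-\frac12}\big(u^{\frac12-H}f(u)\big)(t),\qquad
\|f\|_T=\Big\|\int_0^\cdot f\Big\|_\CM .
\]
A Riemann-Liouville derivative of negative order is understood as a fractional integral. Thus $\|f\|_T=\|\cA f\|_{L^2(0,T)}$ whenever $\|f\|_T$ is finite.

We shall mostly use the dual description of the Cameron-Martin norm,
\begin{equation}\label{dual}
\|f\|_T=\sup\Big\{\int_0^Tf\varphi:\ \E W(\varphi)^2\le1\Big\},\qquad
\E W(\varphi)^2=\frac{c_H}{2\pi}\int_\R|\hat\varphi(\lambda)|^2|\lambda|^{1-2H}d\lambda ,
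\end{equation}
where $\varphi$ runs over step functions supported in $[0,T]$ and $W(\varphi)=\int\varphi\,dW$. Self-similarity and the choice $\varphi=T^{-H}1_{[0,T]}$ give
\begin{equation}\label{basic}
\|f\|_T=T^{1-H}\|f(T\cdot)\|_1,\qquad \|f\|_T\ge T^{-H}\int_0^Tf .
\end{equation}
For $f\in L^2(0,T)$, Parseval's identity and the Cauchy-Schwarz inequality give
\begin{equation}\label{fourier}
\|f\|_T^2\le\frac1{2\pi c_H}\int_\R\big|\widehat{f1_{[0,T]}}(\lambda)\big|^2|\lambda|^{2H-1}d\lambda .
\end{equation}
For $H>\frac12$ we introduce a quadratic form $\cE_T$ and record a classical integral:
\begin{equation}\label{form}
\cE_T(f)=a_H\int_0^T\!\!\int_0^T\frac{(f(t)-f(s))^2}{|t-s|^{2H}}\,ds\,dt,\qquad
a_H\int_\R\frac{|e^{ih\lambda}-1|^2}{|h|^{2H}}\,dh=\frac{|\lambda|^{2H-1}}{c_H}.
\end{equation}

\begin{lem}\label{norm}
Let $f$ be continuous on $[0,T]$.
\begin{itemize}
\item[(a)] We have $\|1_{[0,s]}\|_T\le Cs^{1-H}$. If $f$ has bounded variation, then
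\[\|f\|_T\le C\Big(T^{1-H}|f(T)|+\int_0^Ts^{1-H}|df(s)|\Big).\]
In particular $\|f\|_T\le C\int_0^Ts^{-H}f(s)\,ds$ if $f$ is non-negative and non-increasing.
\item[(b)] Let $H<\frac12$. Then $\|f\|_T\le CT^{\frac12-H}\|f\|_{L^2(0,T)}$. If $f_n\to0$ weakly in $L^2(0,1)$, then $\|f_n\|_1\to0$.
\item[(c)] Let $H>\frac12$. Then
\[\cE_T(f)\le\|f\|_T^2\le\cE_T(f)+C\int_0^Tf(t)^2\big(t^{1-2H}+(T-t)^{1-2H}\big)dt.\]
\item[(d)] We have $\|1\|_T^2=T^{2-2H}/\lambda_H$, and $\|\exp\|_T^2\sim e^{2T}/(2c_H)$ as $T\to\infty$.
\item[(e)] Let $p\ge2$, and let $V$ be a continuous process with $\E|V_t|^p\le A^p$ for all $t$ and $\E|V_t-V_s|^p\le A^p|t-s|^{pH}$ for $|t-s|\le1$. Then $(\E\|V\|_T^p)^{1/p}\le CAT^{\rho/2}$ for $T\ge1$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The first bound follows from \eqref{fourier}. For the second, insert $f=f(T)1_{[0,T]}-\int_0^T1_{[0,s]}\,df(s)$ in \eqref{dual}. The third follows on integrating by parts.

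(b) By \eqref{basic} we may take $T=1$. In \eqref{fourier}, the region $|\lambda|>M$ contributes at most $CM^{2H-1}\|f\|_{L^2}^2$. On $|\lambda|\le M$ the weight is integrable and the Fourier transform is bounded by $\|f\|_{L^2}$. This proves the inequality. A weakly null sequence is bounded and its Fourier transforms tend to zero pointwise, so the same splitting proves the second claim.

(c) By \eqref{form} and Plancherel's theorem, the right side of \eqref{fourier} equals the double integral defining $\cE_T$, taken over $\R^2$ for the function $f1_{[0,T]}$. Integrating over the part outside $[0,T]^2$ gives the upper bound.

For the lower bound, assume $\|f\|_T<\infty$. Let $\mathcal J$ be the Riesz potential with multiplier $|\lambda|^{\frac12-H}$. It is a symmetric convolution operator and maps $L^2(\R)$ boundedly into $L^{1/(1-H)}(\R)$. Since $\E W(\varphi)^2=c_H\|\mathcal J\varphi\|_{L^2}^2$, formula \eqref{dual} and the Riesz representation theorem provide $u\in L^2(\R)$ with
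\[\|u\|_{L^2}^2=c_H\|f\|_T^2,\qquad \int f\varphi=\int u\,\mathcal J\varphi\quad\text{for all step functions $\varphi$ on }[0,T].\]
Hence $g=\mathcal Ju$ equals $f$ a.e.\ on $[0,T]$. The function $g(\cdot+h)-g$ has Fourier transform $(e^{ih\lambda}-1)|\lambda|^{\frac12-H}\hat u(\lambda)$. By \eqref{form},
\[\cE_T(f)\le a_H\int_\R\|g(\cdot+h)-g\|_{L^2}^2|h|^{-2H}dh=\|u\|^2_{L^2}/c_H=\|f\|_T^2 .\]

(d) We have $\cA(t^n)=c_H^{-1/2}\omega_nt^{n+\frac12-H}$ with $\omega_n=\Gamma(n+\frac32-H)/\Gamma(n+2-2H)$. The case $n=0$ gives the first formula, because $c_H=2H\Gamma(\frac32-H)\Gamma(H+\frac12)/\Gamma(2-2H)$. By (a), $\cA$ can be applied termwise to the exponential series. Since $\omega_n\sim n^{H-\frac12}$, the concentration of the Poisson law gives $e^{-t}\sum_n\omega_nt^n/n!\sim t^{H-\frac12}$. Thus $\cA(\exp)(t)\sim c_H^{-1/2}e^t$.

(e) Apply Minkowski's inequality in $L^{p/2}(\P)$ to the upper bounds for $\|V\|_T^2$ in (b) and (c). For $H>\frac12$, use $\int_\R\min(|h|^{2H},1)|h|^{-2H}dh<\infty$.
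\end{proof}

\subsection{Fractional Brownian motion}

We need three standard facts. Let $\Phi$ be the standard normal distribution function. First, let $F$ be a measurable, a.s.\ finite functional with $F(w+g)\le F(w)+K\|g\|_\CM$ for all $w$ and $g$. The Gaussian isoperimetric and concentration inequalities (see \cite{Le}) state that, for $s>0$,
\begin{equation}\label{iso}
\P(F\le r+s)\ge\Phi\big(\Phi^{-1}(\P(F\le r))+s/K\big),\qquad \P(F\le\E F-s)\le e^{-s^2/(2K^2)} .
\end{equation}
Second, for a Borel set $A$ and a symmetric Borel set $A'$, the Cameron-Martin formula implies
\begin{equation}\label{shift}
\P(W+g\in A)^2\le e^{\|g\|_\CM^2}\P(W\in A),\qquad \P(W-g\in A')\ge e^{-\|g\|_\CM^2/2}\P(W\in A').
\end{equation}
Third, by \cite{MR} and self-similarity,
\begin{equation}\label{ball}
\P\Big(\sup_{t\le T}|W_t|\le r\Big)\ge\exp(-CTr^{-1/H}),\qquad 0<r\le T^H .
\end{equation}

Reflection can cancel a downward increment of the noise, but not an upward one. We therefore measure upward increments only. For $0<\delta\le\frac12$ and $f\in C[0,1]$, let
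\[
F_\delta(f)=\frac1\delta\int_0^\delta h^{-H}\int_0^{1/2}\big(f(t+h)-f(t)\big)^+dt\,dh,\qquad
G(f)=\begin{cases}(\int_0^1f)^2,&H<\frac12,\\ \cE_1(f),&H>\frac12.\end{cases}
\]

\begin{lem}\label{up}
If $f\ge0$, then $\|f\|_1^2\ge G(f)\ge c\,\delta^{\min(2H,1)}F_\delta(f)^2$. Moreover, with $c_0=1/(4\sqrt{2\pi})$ and $\gamma=\min(1,2-2H)$,
\[\P(F_\delta(W)\le c_0)\le\exp(-c\delta^{-\gamma}).\]
\end{lem}

\begin{proof}
The bound $\|f\|_1^2\ge G(f)$ comes from \eqref{basic} and Lemma \ref{norm}(c). The lower bound on $G(f)$ follows from $(f(t+h)-f(t))^+\le f(t+h)$ when $H<\frac12$, and from the Cauchy-Schwarz inequality when $H>\frac12$.

Next, $\E F_\delta(W)=2c_0$, and
\[|\operatorname{Cov}(W_{t+h}-W_t,W_{s+h}-W_s)|\le Ch^{2H}(1+|t-s|/h)^{2H-2}.\]
So for $|\psi|\le1$, the variance of $\int_0^{1/2}\psi(t)(W_{t+h}-W_t)\,dt$ is at most $Ch^{2H+\gamma}$. Given $g$ in the Cameron-Martin space, take $\psi(t)=\sgn(g(t+h)-g(t))$ to obtain
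\[\int_0^{1/2}|g(t+h)-g(t)|\,dt\le Ch^{H+\gamma/2}\|g\|_\CM .\]
Thus \eqref{iso} applies to $F_\delta$ with $K=C\delta^{\gamma/2}$, and the claim follows.
\end{proof}

\section{Parameter estimation for the RFOU}\label{main}

\subsection{Estimates on the RFOU process and its likelihood}

Let $\Psi(\xi)(t)=\xi(t)+\sup_{s\le t}\xi(s)^-$ be the Skorohod map. It is $2$-Lipschitz for the supremum norm, and $\osc\Psi(\xi)\le2\osc\xi$ on every interval, where $\osc$ denotes oscillation. We have $e^{\alpha t}X_t=\Psi(x+\int_0^\cdot e^{\alpha r}dW_r)(t)$, the integral being defined pathwise by parts. In other words,
\begin{equation}\label{explicit}
X_t=\max\Big\{e^{-\alpha t}x+\int_0^te^{-\alpha(t-r)}dW_r,\ \sup_{0\le s\le t}\int_s^te^{-\alpha(t-r)}dW_r\Big\}.
\end{equation}
Restarting the Skorohod problem at time $s$ shows that
\begin{equation}\label{Lincr}
0\le L_t-L_s\le\osc_{[s,t]}W+\alpha^+\int_s^tX_r\,dr,\qquad s\le t.
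\end{equation}

Let $\P_\alpha$ be the law of $(X,L)$, and let $\mathcal F_T$ be generated by the observations up to time $T$. Put
\[I_T=\|X\|_T^2,\qquad S_T=\int_0^T\cA X(t)\,dB_t .\]
In the notation of \cite{LS}, these are $\int_0^T\chi^2d\langle M^H\rangle$ and $\int_0^T\chi\,dM^H$. The process $S$ is a continuous local martingale with bracket $I$. Also $I_T>0$ a.s., because $W$ is not monotone and so $X$ does not vanish identically. The Girsanov theorem of \cite[Theorems 4.3 and 4.8]{LS} shows that the measures $\P_\alpha$ are equivalent on $\mathcal F_T$, and that under $\P_\alpha$
\begin{equation}\label{lik}
\frac{d\P_a}{d\P_\alpha}\Big|_{\mathcal F_T}=\exp\Big(-(a-\alpha)S_T-\frac{(a-\alpha)^2}2I_T\Big),\qquad \ta_T-\alpha=-\frac{S_T}{I_T}.
\end{equation}

For $b>0$, the process $X'_t=b^{-H}X_{bt}$ is an RFOU process with drift parameter $b\alpha$ and initial value $b^{-H}x$. Its information and its MLE satisfy
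\begin{equation}\label{scale}
I'_{T/b}=b^{-2}I_T,\qquad \ta'_{T/b}=b\,\ta_T .
\end{equation}

\begin{lem}\label{change}
Let $a,\alpha\in\R$ and $u,\eps>0$. If $A\in\mathcal F_T$ and $A\subset\{I_T\le u\}$, then
\begin{equation}\label{cm}
\P_a(A)^2\le e^{(a-\alpha)^2u}\,\P_\alpha(A).
\end{equation}
Furthermore,
\begin{equation}\label{mart}
\P_\alpha\big(I_t\ge u\text{ and }|\ta_t-\alpha|\ge\eps\text{ for some }t\big)\le2e^{-\eps^2u/2}.
\end{equation}
\end{lem}

\begin{proof}
For real $b$, the process $\exp(bS_t-b^2I_t/2)$ is a positive supermartingale. On $A$, the square of the density in \eqref{lik} is at most $e^{(a-\alpha)^2u}$ times this supermartingale with $b=-2(a-\alpha)$. So \eqref{cm} follows from the Cauchy-Schwarz inequality. On the event in \eqref{mart}, one of the two supermartingales with $b=\pm\eps$ reaches $e^{\eps^2u/2}$. The maximal inequality gives \eqref{mart}.
\end{proof}

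\begin{lem}\label{lip}
Let $\alpha>0$, and write $X(w)$ for the solution driven by the path $w$. Then
\[\|X(w+g)-X(w)\|_T\le CT\|g\|_\CM .\]
\end{lem}

\begin{proof}
Put $D=X(w+g)-X(w)$. Since $|g|\le T^H\|g\|_\CM$ on $[0,T]$, formula \eqref{explicit} and integration by parts give $|D|\le2T^H\|g\|_\CM$. For $H<\frac12$ we conclude by Lemma \ref{norm}(b).

For $H>\frac12$, increments of $W$ are positively correlated. Hence $\E W(\varphi)^2\le T^{2H}$ when $|\varphi|\le1$, and the total variation of $g$ is at most $T^H\|g\|_\CM$. The function
\[D=-\alpha\int_0^\cdot D+g+L(w+g)-L(w)\]
is therefore continuous and of bounded variation. The measure $dL(w+g)$ vanishes on $\{D>0\}$, and $dL(w)$ vanishes on $\{D<0\}$. Consequently $d|D|=\sgn(D)\,dD\le|dg|$. As $|D|$ starts from zero and is non-negative, its negative variation does not exceed its positive variation. Thus the total variation of $D$, which equals that of $|D|$, is at most $2T^H\|g\|_\CM$. Now apply Lemma \ref{norm}(a).
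\end{proof}

\subsection{Estimates on the observed information}

If $\alpha\le0$, then $X_t-X_s\ge W_t-W_s$ for $s\le t$, and so $F_\delta(X)\ge F_\delta(W)$. Apply Lemma \ref{up} with $\delta^{\min(2H,1)}$ a suitable multiple of $v$. Since $\gamma/\min(2H,1)=\nu$, we obtain
\begin{equation}\label{small1}
\P_\alpha(I_1\le v)\le\exp(-cv^{-\nu}),\qquad \alpha\le0,\quad 0<v\le v_0,
\end{equation}
where $c$ and $v_0>0$ depend only on $H$. The next proposition, which is the key step, extends this bound to every $\alpha$ and shows that it is sharp. For $H\le\frac12$, upper bounds on small ball probabilities of reflected fractional Brownian motion, in the supremum norm and of $L^1$ type, were obtained earlier in \cite[Section 4.2]{Ga}.

\begin{prop}\label{small}
Let $\alpha\in\R$ and $u_0>0$. There are $\eta\in(0,1]$ and $c,C>0$ such that, for all large $T$ and all $u\in[u_0,\eta T^\vt]$,
\[\exp\big(-C(T^2/u)^\nu\big)\le\P_\alpha(I_T\le u)\le\exp\big(-c(T^2/u)^\nu\big).\]
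\end{prop}

\begin{proof}
The condition $u\le\eta T^\vt$ is equivalent to $u\le\eta^{1+\nu}(T^2/u)^\nu$. Using \eqref{cm} in both directions and taking $\eta$ small, we see that it suffices to treat $\alpha=0$ and $u_0\le u\le T^\vt$. In this range $T^2/u\to\infty$ uniformly, so constant prefactors can be ignored. The upper bound follows from \eqref{scale} with $b=T$ and from \eqref{small1}, which is uniform in the initial value. We turn to the lower bound, recalling that now $X=\Psi(x+W)$.

{\bf Case 1: $H<\frac12$.} Let $g(t)=x(1-t/s_0)^+$. By Lemma \ref{norm}(a) we can fix $s_0>0$ so that $\|g\|_T\le\sqrt{u_0}/2$ for all $T$. By the same lemma, $\|g-x\|_\CM=(x/s_0)\|1_{[0,s_0]}\|_T$ is bounded in $T$.

Suppose that $|x+W-g|\le r$ on $[0,T]$. Since $\Psi(g)=g$, we have $|X-g|\le2r$, and Lemma \ref{norm}(b) gives
\[\|X\|_T\le\sqrt u/2+CrT^{1-H}.\]
This is at most $\sqrt u$ for $r=c\sqrt u\,T^{H-1}$ with $c$ small. By \eqref{shift} and \eqref{ball}, the event in question has probability at least $c\exp(-CTr^{-1/H})$. Finally, $Tr^{-1/H}$ is a constant multiple of $(T^2/u)^{\nu}$.

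{\bf Case 2: $H>\frac12$.} Put $b=\eta_1u/T$ and $K=b^{H-1}$, with $\eta_1>0$ to be chosen. Since $\vt<1$, we have $b\to0$ and $K\to\infty$ uniformly in $u$. Let $W^K_t=W_t-Kt$ and $V=\Psi(W^K)$. The process $V'_t=b^{-H}V_{bt}$ has the law of the reflection of $t\mapsto W_t-t$. Each $V'_t$ is stochastically dominated by $\sup_{s\ge0}(W_s-s)$. This variable has all moments, by Fernique's theorem applied to $\sup_s|W_s|/(1+s)^{(1+H)/2}$. Together with the oscillation bound for $\Psi$, this shows that Lemma \ref{norm}(e) applies to $V'$. Therefore
\[\E\|V\|_T^2=b^2\,\E\|V'\|_{T/b}^2\le CbT=C\eta_1u .\]
Fix $\eta_1$ so that $\P(\|V\|_T\le\sqrt u/2)\ge\frac34$.

The difference
\[D_t=\Psi(x+W^K)(t)-V_t=\Big(x+\inf_{s\le t}W^K_s\Big)^+\]
is non-increasing. By Lemma \ref{norm}(a) and dominated convergence,
\[\sup_T\|D\|_T\le C\int_0^\infty t^{-H}(x+W_t-Kt)^+dt\longrightarrow0\quad\text{a.s. as }K\to\infty .\]
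Hence $\P(\|\Psi(x+W^K)\|_T^2\le u)\ge\frac12$ for large $T$. By \eqref{shift} and Lemma \ref{norm}(d),
\[\P_0(I_T\le u)\ge\tfrac14\exp(-K^2T^{2-2H}/\lambda_H).\]
It remains to note that $K^2T^{2-2H}=(T/b)^{2-2H}=\eta_1^{-\nu}(T^2/u)^\nu$.
\end{proof}

Since $(2-\vt)\nu=\vt$, the choice $u=\eta T^\vt$ yields, for large $T$,
\begin{equation}\label{crit}
e^{-CT^\vt}\le\P_\alpha(I_T\le\eta T^\vt)\le e^{-cT^\vt}.
\end{equation}

We next find the typical size of $I_T$. Extend $W$ to a two-sided fractional Brownian motion and define
\[\bar X_t=\sup_{-\infty<s\le t}\int_s^te^{-(t-r)}dW_r,\qquad t\in\R .\]
This process is stationary and ergodic, because the increments of $W$ are. The variable $\bar X_0$ is the supremum of a bounded Gaussian process, so it has all moments. Comparison with \eqref{explicit} shows that, from any initial time, $\bar X$ solves \eqref{model} with $\alpha=1$, and that $\sup_{[0,1]}\bar X$ has all moments. Its reflection term $\bar L$ has stationary increments. By \eqref{Lincr}, the oscillations of $\bar X$ and $\bar L$ over an interval of length $h\le1$ are $O(h^H)$ in every $L^p$. Thus the following constant, which depends only on $H$, is finite:
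\begin{equation}\label{kappa}
\kappa_H=\begin{cases}(\E\bar X_0)^2/\lambda_H,&H<\frac12,\\[4pt] \displaystyle2a_H\int_0^\infty\E(\bar X_h-\bar X_0)^2\,h^{-2H}dh,&H>\frac12.\end{cases}
\end{equation}
It is positive, since $\bar X$ is non-negative and its paths are not constant.

\begin{prop}\label{erg}
Let $\alpha>0$ and $v_T=\kappa_H\alpha^{\rho-2}T^\rho$. Then $I_T/v_T\to1$ a.s., and $\E_\alpha(I_T/v_T)^p\to1$ for every $p\in\R$.
\end{prop}

\begin{proof}
By \eqref{scale} we may take $\alpha=1$. With the non-decreasing process $\ell_t=\sup_{0\le s\le t}(-\int_0^se^rdW_r)$, we have
\[X_t-\bar X_t=e^{-t}(x\vee\ell_t-\bar X_0\vee\ell_t).\]
This difference has constant sign. Its modulus is non-increasing and at most $e^{-t}|x-\bar X_0|$. By Lemma \ref{norm}(a), $\sup_T\|X-\bar X\|_T\le C|x-\bar X_0|$. So it is enough to prove the almost sure limit for $\bar X$.

Let $H<\frac12$ and $f_T(s)=\bar X_{Ts}-\E\bar X_0$. By the ergodic theorem, almost surely $(f_T)_{T\ge1}$ is bounded in $L^2(0,1)$ and $\int_0^sf_T\to0$ for all $s$. Thus $f_T\to0$ weakly, and $\|f_T\|_1\to0$ by Lemma \ref{norm}(b). Now \eqref{basic} and Lemma \ref{norm}(d) give $T^{H-1}\|\bar X\|_T\to\sqrt{\kappa_H}$.

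Let $H>\frac12$ and $J^n_t=2a_H\int_0^n(\bar X_{t+h}-\bar X_t)^2h^{-2H}dh$. For $T>n$,
\[\int_0^{T-n}J_t^n\,dt\le\cE_T(\bar X)\le\int_0^TJ^\infty_t\,dt.\]
Applying the ergodic theorem and then letting $n\to\infty$, we get $\cE_T(\bar X)/T\to\kappa_H$ a.s. The last term in Lemma \ref{norm}(c) is at most $CT^{2-2H}\sup_{[0,T]}\bar X^2$. It is $o(T)$ a.s., since by the Borel-Cantelli lemma the supremum grows more slowly than any power of $T$.

It remains to bound all moments of $I_T/T^\rho$ uniformly in $T\ge1$. Positive moments are covered by Lemma \ref{norm}(e). For negative ones, put $G_k=G(X_{k+\cdot})$ and $M_k=\sup_{[k,k+1]}X$. Every moment of $M_k$ is bounded in $k$. On $[k,k+1]$ we have $X_{t+h}-X_t\ge W_{t+h}-W_t-hM_k$, whence
\[F_\delta(X_{k+\cdot})\ge F_\delta(W_{k+\cdot})-\delta^{1-H}M_k.\]
By Lemma \ref{up},
\[\P(G_k<c\delta)\le\exp(-c\delta^{-\gamma})+\P(M_k>c_0\delta^{H-1}/2),\qquad 0<\delta\le\tfrac12 .\]
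Therefore $\sup_k\E G_k^{-p}<\infty$ for every $p>0$. Let $n=\lfloor T\rfloor$. Using \eqref{basic} when $H<\frac12$, and $\cE_n(X)\ge\sum_{k<n}G_k$ when $H>\frac12$, we find
\[\sqrt{I_T}\ge\sqrt{I_n}\ge n^{\rho/2}\cdot\frac1n\sum_{k=0}^{n-1}\sqrt{G_k}.\]
Jensen's inequality gives $\E(I_T/n^\rho)^{-p}\le\sup_k\E G_k^{-p}$.
\end{proof}

\begin{prop}\label{expl}
Let $\alpha<0$. The limit $Z=\lim_{t\to\infty}e^{\alpha t}X_t$ exists in $(0,\infty)$ a.s., and
\[e^{2\alpha T}I_T\longrightarrow\frac{|\alpha|^{2H-2}}{2c_H}Z^2\quad\text{a.s. and in every }L^p,\ 1\le p<\infty.\]
If $H<\frac12$, then $\limsup_T\E_\alpha(e^{2\alpha T}I_T)^{-p}<\infty$ for all $p>0$. If $H>\frac12$, then $\E_\alpha Z^{-p}=\infty$ for all $p>0$.
\end{prop}

\begin{proof}
By \eqref{scale} we may take $\alpha=-1$. The process $U_t=\int_0^te^{-r}dW_r$ converges a.s. Hence $Z_t=e^{-t}X_t=\Psi(x+U)(t)$ converges to
\[Z=\max\Big\{x+U_\infty,\ \sup_{s\ge0}(U_\infty-U_s)\Big\},\]
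which has all positive moments. The process $\hat Y_s=e^s(U_\infty-U_s)$ is centered Gaussian, non-degenerate, stationary and ergodic, so it takes positive values a.s. Since $\hat Y_s\le e^sZ$, we get $Z>0$ a.s.

Let $R_t=X_t-e^tZ$. Then $|R_t|\le2e^t\osc_{[t,\infty)}U$. The right side has all moments, and its law does not depend on $t$. Also $dR=R\,dt+dW+dL$. In view of \eqref{Lincr}, Lemma \ref{norm}(e) applies to $R$, and so
\begin{equation}\label{rem}
\big|\sqrt{I_T}-Z\|\exp\|_T\big|\le\|R\|_T,\qquad \E\|R\|_T^p\le C_pT^p\quad(T\ge1,\ p\ge2).
\end{equation}
Since $\|R\|_T$ is non-decreasing in $T$, the Borel-Cantelli lemma gives $\|R\|_T=O(T^2)$ a.s. The asserted convergence now follows from Lemma \ref{norm}(d). Note also that $\P(\|R\|_T>e^{T/4})=O(e^{-qT})$ for every $q$.

{\bf Case 1: $H>\frac12$.} For large $T$, the inequalities $I_T\le T^\vt$ and $\|R\|_T\le e^{T/4}$ imply $Z\le e^{-T/2}$. By \eqref{crit},
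\[\P(Z\le e^{-T/2})\ge e^{-CT^\vt}-O(e^{-T}).\]
Since $\vt<1$, we obtain $\E Z^{-p}\ge e^{pT/2}\P(Z\le e^{-T/2})\to\infty$.

{\bf Case 2: $H<\frac12$.} We claim that for large $T$
\begin{equation}\label{Zsmall}
\P(Z\le e^{-T})\le2e^{-cT^\vt}.
\end{equation}
We have $dW=\hat Y\,dt-d\hat Y$. Hence $\int_0^T\hat Y=W_T+\hat Y_T-\hat Y_0$ has variance at most $CT^{2H}$, and
\[\int_0^{T/2}|W_{t+h}-W_t|\,dt\le3\int_0^T|\hat Y_t|\,dt,\qquad 0<h\le1,\quad T\ge2.\]
Put $W'=T^{-H}W_{T\cdot}$ and $\delta=T^{-\vt}\le1/T$. Since $1-H\vt=\vt/2$, the last display gives
\[F_\delta(W')\le C\delta^{-H}T^{-1-H}\int_0^T|\hat Y|=CT^{-H-\vt/2}\int_0^T|\hat Y| .\]
On $\{Z\le e^{-T}\}$ we have $\int_0^T\hat Y^+\le1$, and so $\int_0^T|\hat Y|\le2-\int_0^T\hat Y$. On this event, therefore,
\[\text{either}\quad F_\delta(W')\le c_0\quad\text{or}\quad-\int_0^T\hat Y\ge cT^{H+\vt/2}-2 .\]
Each alternative has probability at most $e^{-cT^\vt}$, by Lemma \ref{up} and the Gaussian tail bound respectively. This proves \eqref{Zsmall}.

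As $\vt>1$, it follows that $Z$ has all negative moments. It also follows that $A=\{Z\ge e^{-T/2},\ \|R\|_T\le e^{T/4}\}$ satisfies $\P(A^c)=O(e^{-qT})$ for every $q$. For large $T$, \eqref{rem} gives $I_T\ge cZ^2e^{2T}$ on $A$. On $A^c$ we use $I_T\ge I_1$. Thus
\[\E(e^{-2T}I_T)^{-p}\le C\,\E Z^{-2p}+e^{2pT}\P(A^c)^{1/2}(\E I_1^{-2p})^{1/2},\]
and this is bounded in view of \eqref{small1}.
\end{proof}

\subsection{Properties of the MLE}

We can now determine the speed of strong consistency.

\begin{thm}\label{speed}
Let $H\in(0,\frac12)\cup(\frac12,1)$, $\alpha\in\R$, $x\ge0$ and $\eps>0$, and let $\vt$ be given by \eqref{exps}.
\begin{itemize}
\item[(i)] There are $c,C>0$ such that, for all large $T$,
\[e^{-CT^\vt}\le\P_\alpha\big(|\ta_T-\alpha|>\eps\big)\le\P_\alpha\Big(\sup_{t\ge T}|\ta_t-\alpha|>\eps\Big)\le e^{-cT^\vt}.\]
In particular, the MLE is strongly consistent.
\item[(ii)] Let $|a-\alpha|>2\eps$. There is $C>0$ such that, for all large $T$ and every $\mathcal F_T$-measurable estimator $\alpha_T^*$,
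\[\max_{\theta\in\{\alpha,a\}}\P_\theta\big(|\alpha^*_T-\theta|>\eps\big)\ge e^{-CT^\vt}.\]
\end{itemize}
\end{thm}

\begin{proof}
Put $u=T^\vt$.

(i) By \eqref{mart}, the second probability is at most $\P_\alpha(I_T\le\eta u)+2e^{-\eps^2\eta u/2}$. The upper bound follows from \eqref{crit}.

For the lower bound, we show that the data can imitate the parameter $a=|\alpha|+2\eps>0$ while the information is only of order $u$. Let $M\ge1$ and $p_T=\P_a(I_T\le Mu)$. By \eqref{crit}, $p_T\ge e^{-C_1u}$ for large $T$, where $C_1$ does not depend on $M$. Fix $M$ with $\eps^2M/2>C_1$. Since $\vt<\rho$, Proposition \ref{erg} gives $p_T\le\frac12$ for large $T$.

For $z\le0$ and $0\le s\le1$ we have
\[\Phi(z+s)-\Phi(z)\ge se^{-1/2}\Phi'(z)\ge cs\,\Phi(z).\]
By Lemma \ref{lip}, under $\P_a$ the isoperimetric inequality in \eqref{iso} applies to $\sqrt{I_T}$ with $K=CT$. Consequently
\[\P_a\big(\sqrt{Mu}<\sqrt{I_T}\le\sqrt{Mu}+1\big)\ge cp_T/T\ge cT^{-1}e^{-C_1u}.\]
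By \eqref{mart}, the event $A=\{I_T\le4Mu,\ |\ta_T-a|<\eps\}$ satisfies, for large $T$,
\[\P_a(A)\ge cT^{-1}e^{-C_1u}-2e^{-\eps^2Mu/2}\ge e^{-2C_1u}.\]
Now \eqref{cm} gives $\P_\alpha(A)\ge e^{-Cu}$. On $A$ we have $\ta_T>\alpha+\eps$, which proves (i).

(ii) The two events $A_\theta=\{I_T\le u,\ |\alpha_T^*-\theta|>\eps\}$, $\theta\in\{\alpha,a\}$, cover $\{I_T\le u\}$. By \eqref{crit}, one of them has $\P_\alpha$-probability at least $\frac12e^{-Cu}$. If it is $A_\alpha$, we are done. Otherwise \eqref{cm} gives $\P_a(A_a)\ge e^{-(a-\alpha)^2u}\P_\alpha(A_a)^2$, which suffices.
\end{proof}

In the next theorem $N$ is a standard normal variable, and $(S^\circ,I^\circ)$ denotes the pair $(S_1,I_1)$ for $\alpha=x=0$.

\begin{thm}\label{limit}
Let $H\in(0,\frac12)\cup(\frac12,1)$ and $x\ge0$. The following hold as $T\to\infty$.
\begin{itemize}
\item[(i)] If $\alpha>0$, then
\[T^{\rho/2}(\ta_T-\alpha)\law N\big(0,\alpha^{2-\rho}/\kappa_H\big),\]
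with convergence of all moments. The bias is $o(T^{-\rho/2})$, and the Cram\'er-Rao bound $1/\E_\alpha I_T$ is attained asymptotically:
\[\E_\alpha(\ta_T-\alpha)^2\cdot\E_\alpha I_T\longrightarrow1.\]
For $H>\frac12$, the asymptotic variance $\alpha/\kappa_H$ is strictly larger than $2\alpha$.
\item[(ii)] If $\alpha=0$, then $T\ta_T\law-S^\circ/I^\circ$, with convergence of all moments.
\item[(iii)] If $\alpha<0$, then
\[e^{|\alpha|T}(\ta_T-\alpha)\law\sqrt{2c_H}\,|\alpha|^{1-H}\frac NZ,\]
where $Z$ is as in Proposition \ref{expl} and $N$ is independent of $Z$. For $H<\frac12$, the limit has all moments and all moments converge. For $H>\frac12$ and every $p>0$, the $p$-th absolute moment of the limit is infinite, and that of the left side tends to infinity.
\item[(iv)] We have $\sqrt{I_T}(\ta_T-\alpha)\law N(0,1)$ if and only if $\alpha\ne0$.
\end{itemize}
\end{thm}

\begin{proof}
Suppose that $w_T$ is deterministic and that each moment of $I_T/w_T$, of positive or negative order, is bounded for large $T$. By the Burkholder-Davis-Gundy and Cauchy-Schwarz inequalities,
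\[\sqrt{w_T}(\ta_T-\alpha)=-\frac{S_T}{\sqrt{w_T}}\cdot\frac{w_T}{I_T}\]
is then bounded in every $L^p$. In that situation, convergence in law implies convergence of all moments.

(i) By Proposition \ref{erg} and the central limit theorem for continuous martingales, $S_T/\sqrt{v_T}\law N$. The limit law follows, and the moments converge by the preceding observation with $w_T=v_T$. By \eqref{lik} the Fisher information is $\E_\alpha S_T^2=\E_\alpha I_T$, and $\E_\alpha I_T\sim v_T$. This gives the assertions on the bias and the Cram\'er-Rao bound. The last assertion is Proposition \ref{loss} in the Appendix.

(ii) Let $X^y=\Psi(y+W)$, with corresponding pair $(S_1^y,I_1^y)$. By \eqref{scale}, $(S_T/T,I_T/T^2)$ has the law of this pair with $y=xT^{-H}$. The function $X^y-X^0$ is non-increasing with values in $[0,y]$, so $\|X^y-X^0\|_1\le Cy$ by Lemma \ref{norm}(a). Hence $S_1^y\to S^\circ$ and $\sqrt{I_1^y}\to\sqrt{I^\circ}$ in $L^2$ as $y\to0$. By Lemma \ref{norm}(e) and \eqref{small1}, each positive or negative moment of $I_1^y$ is bounded for $y\le1$. This proves (ii).

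(iii) Take $\alpha=-1$, keep the notation of the proof of Proposition \ref{expl}, and put $q=\cA(\exp)$. Then
\[S_T=S_{T/2}+Z_{T/2}\int_{T/2}^Tq\,dB+\int_{T/2}^T(\cA X-Z_{T/2}\,q)\,dB .\]
The first term has second moment $O(e^T)$. The second moment of the last term is at most
\[2\,\E\|R\|_T^2+2\|\exp\|_T^2\,\E(Z-Z_{T/2})^2=O(e^T).\]
The variable $\sqrt{2c_H}\,e^{-T}\int_{T/2}^Tq\,dB$ is centered Gaussian and independent of $Z_{T/2}$, and its variance tends to one. Therefore
\begin{equation}\label{joint}
\big(\sqrt{2c_H}\,e^{-T}S_T,\ 2c_He^{-2T}I_T\big)\law(NZ,Z^2).
\end{equation}
This gives the limit law, and \eqref{scale} extends it to all $\alpha<0$. The statements on moments follow from Proposition \ref{expl}, together with the opening observation when $H<\frac12$ and Fatou's lemma when $H>\frac12$.

(iv) For $\alpha\ne0$ the normal limit follows from the proof of (i) and from \eqref{joint}. For $\alpha=0$, the proof of (ii) shows that the limit is the $\P_0$-law of $\zeta=\ta_1\sqrt{I_1}$ with $x=0$. We show that this law is not $N(0,1)$ by integrating the likelihood over the parameter, as in the method of mixtures of \cite{RS}. By \eqref{lik},
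\[\frac{d\P_a}{d\P_0}\Big|_{\mathcal F_1}=\exp\Big(\frac{\zeta^2}2-\frac{I_1(a-\ta_1)^2}2\Big).\]
Tonelli's theorem gives, for $z>0$,
\begin{equation}\label{mix}
\int_\R\E_a\big[\sqrt{I_1}\,;\ 0\le\zeta\le z\big]\,da=\sqrt{2\pi}\;\E_0\big[e^{\zeta^2/2};\ 0\le\zeta\le z\big].
\end{equation}
If $\zeta$ were standard normal under $\P_0$, the right side would equal $z$.

Since $x=0$, for $a>0$ the $\P_a$-law of $(a^2I_1,\ta_1/a)$ is the $\P_1$-law of $(I_a,\ta_a)$. Fix $\delta\in(0,1)$. By Proposition \ref{erg} and part (i), there is $a_0$ such that for $a\ge a_0$ the two ratios
\[\frac{\sqrt{I_1}}{\sqrt{\kappa_H}\,a^{\rho/2-1}}\qquad\text{and}\qquad\frac\zeta{\sqrt{\kappa_H}\,a^{\rho/2}}\]
both lie in $[1-\delta,1+\delta]$ with $\P_a$-probability at least $1-\delta$. Define $a_z$ by $(1+\delta)\sqrt{\kappa_H}\,a_z^{\rho/2}=z$. For large $z$, the left side of \eqref{mix} is at least
\[(1-\delta)^2\int_{a_0}^{a_z}\sqrt{\kappa_H}\,a^{\rho/2-1}da=\frac2\rho\,\frac{(1-\delta)^2}{1+\delta}\,z-O(1).\]
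As $\rho<2$, this exceeds $z$ when $\delta$ is small and $z$ is large. So $\zeta$ is not standard normal.
\end{proof}

\begin{rem}
The failure of the normal limit at $\alpha=0$ is the analogue of the unit root phenomenon of \cite{DF}. We also note that the consistency proof in \cite{LS} uses the inequality $X_t\ge|Y_t|$ from Lemma 4.10 there, where $Y$ solves \eqref{model} without reflection. Since $X_t-Y_t=\int_0^te^{-\alpha(t-s)}dL_s$, this inequality fails whenever $X_t=0$ and $L_t>0$. Theorem \ref{speed} does not use it.
\end{rem}

\begin{rem}
Theorem \ref{speed} identifies the order of the logarithm of the error probability. We do not prove that this logarithm, divided by $T^\vt$, has a limit. Nor do we have a closed form for the constant \eqref{kappa}.
\end{rem}

\section{Sequential MLE}\label{seq}

The sequential plan of \cite[Section 5]{LS} stops at $\tau^H(h)=\inf\{t:I_t\ge h\}$ and produces an estimator with law $N(\alpha,1/h)$. Concerning its duration, it is stated there only that $\tau^H(h)<\infty$ a.s. Our estimates show how long the observation lasts.

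\begin{thm}\label{duration}
Let $H\in(0,\frac12)\cup(\frac12,1)$ and $x\ge0$.
\begin{itemize}
\item[(i)] For all $\alpha\in\R$ and $h>0$, as $T\to\infty$,
\[-\log\P_\alpha\big(\tau^H(h)>T\big)\asymp\begin{cases}T^{1/H},&H<\frac12,\\ T^{4-4H},&H>\frac12.\end{cases}\]
Thus $\tau^H(h)$ has all moments, and $\E_\alpha e^{s\tau^H(h)}<\infty$ for some $s>0$ if and only if $H\le\frac34$.
\item[(ii)] As $h\to\infty$,
\begin{align*}
h^{-1/\rho}\tau^H(h)&\longrightarrow(\alpha^{2-\rho}/\kappa_H)^{1/\rho}\quad\text{a.s. and in }L^p,\ 1\le p<\infty,&&\text{if }\alpha>0,\\
h^{-1/2}\tau^H(h)&\law(I^\circ)^{-1/2},&&\text{if }\alpha=0,\\
2|\alpha|\tau^H(h)-\log h&\longrightarrow\log\big(2c_H|\alpha|^{2-2H}Z^{-2}\big)\quad\text{a.s.},&&\text{if }\alpha<0.
\end{align*}
\end{itemize}
\end{thm}

\begin{proof}
We have $\{\tau^H(h)>T\}=\{I_T<h\}$. Part (i) follows from Proposition \ref{small} with $u=h/2$ and $u=h$.

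Since $I_{\tau^H(h)}=h$ and $\tau^H(h)\to\infty$, the almost sure limits in (ii) follow from Propositions \ref{erg} and \ref{expl}. Let $\alpha>0$, $t\ge1$ and $T=th^{1/\rho}$, with $h$ large. The negative moment bounds in Proposition \ref{erg} give
\[\P_\alpha(\tau^H(h)>th^{1/\rho})=\P_\alpha(I_T/T^\rho<t^{-\rho})\le C_pt^{-p}\]
for every $p$, and convergence in $L^p$ follows. For $\alpha=0$, $t>0$ and $T=t\sqrt h$, we have $\P_0(\tau^H(h)>t\sqrt h)=\P_0(I_T/T^2<t^{-2})$. We conclude from $I_T/T^2\law I^\circ$, which was shown in the proof of Theorem \ref{limit}(ii).
\end{proof}

\section{Appendix}

For $\alpha=1$, the process without reflection carries information $\frac12$ per unit time. We show that reflection strictly reduces this quantity when $H>\frac12$.

\begin{prop}\label{loss}
If $H>\frac12$, then $\kappa_H<\frac12$.
\end{prop}

\begin{proof}
{\bf Step 1.} We claim that there is a probability measure $\mu$ on $[0,\infty)$, with $\mu((s,\infty))\le e^{-s}$, such that
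\begin{equation}\label{ibp}
\E[\xi\bar X_0]=\int\E[\xi(W_0-W_{-s})]\,\mu(ds)
\end{equation}
for every $\xi$ in the Gaussian space of $W$. Indeed, $\bar X_0=\sup_{s\ge0}V_s$, where
\[V_s=\int_{-s}^0e^r\,dW_r=\int_0^\infty(W_0-W_{-(s\wedge r)})\,e^{-r}dr .\]
Let $\Pi_n$ be finite sets increasing to a dense subset of $[0,\infty)$. The maximum of $V$ over $\Pi_n$ is a.s.\ attained at a single point, whose law we call $\pi_n$. Gaussian integration by parts gives
\[\E\Big[\xi\max_{\Pi_n}V\Big]=\sum_{s\in\Pi_n}\pi_n(s)\,\E[\xi V_s].\]
This is the right side of \eqref{ibp} for the measure $\mu_n$, the image of $\pi_n(ds)\,e^{-r}dr$ under $(s,r)\mapsto s\wedge r$. These measures satisfy the stated tail bound, so a subsequence converges weakly to some $\mu$. The integrand in \eqref{ibp} is continuous and $O(s^H)$, and $\max_{\Pi_n}V\to\bar X_0$ in $L^2$. The claim follows.

{\bf Step 2.} Fix $h>0$. Put $\Delta_t=\bar X_{t+h}-\bar X_t$ and $\xi_\delta=(W_{h+\delta}-W_h)-(W_\delta-W_0)$. Then
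\begin{equation}\label{incr}
\Delta_\delta-\Delta_0=-\int_0^\delta\Delta_t\,dt+\xi_\delta+\int_0^\delta(d\bar L_{t+h}-d\bar L_t).
\end{equation}
We multiply by $\Delta_0$, take expectations, divide by $\delta$ and let $\delta\downarrow0$. Recall that the oscillations of $\bar X$ and $\bar L$ over intervals of length $\delta$ are $O(\delta^H)$ in $L^2$, and note that $\delta^{2H}=o(\delta)$.

By stationarity, $\E[\Delta_0(\Delta_\delta-\Delta_0)]=-\frac12\E(\Delta_\delta-\Delta_0)^2=o(\delta)$, so the left side contributes nothing. The first term on the right contributes $-\E\Delta_0^2$. In the last term we may replace $\Delta_0$ by $\Delta_t$ under the integral, at a cost $O(\delta^{2H})$. Since $\bar X_t\,d\bar L_t=0$, stationarity shows that this term contributes $-\Lambda(h)$, where
\[\Lambda(h)=\E\int_0^1(\bar X_{t-h}+\bar X_{t+h})\,d\bar L_t\ge0 .\]
For the middle term, let $\phi(r)=\sgn(r)|r|^{2H-1}$. We have
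\[\E[(W_0-W_{-s})(W_{t+\delta}-W_t)]=H\int_t^{t+\delta}\big(\phi(r+s)-\phi(r)\big)dr .\]
Use this with $t=0,h,-h$, together with \eqref{ibp} and stationarity. By dominated convergence, $\delta^{-1}\E[\Delta_0\xi_\delta]\to\int k(s,h)\,\mu(ds)$, where
\[k(s,h)=H\big(2\phi(s)-\phi(s+h)-\phi(s-h)\big).\]
Thus \eqref{incr} yields
\begin{equation}\label{energy}
\E(\bar X_h-\bar X_0)^2+\Lambda(h)=\int k(s,h)\,\mu(ds).
\end{equation}

{\bf Step 3.} We have $k\ge0$. For $h\le s$ this follows from the concavity of $\phi$ on $[0,\infty)$. For $h>s$ it follows from $\phi(h+s)-\phi(h-s)\le\phi(2s)\le2\phi(s)$. By homogeneity, $\beta=2a_H\int_0^\infty k(s,h)h^{-2H}dh$ does not depend on $s>0$, while $k(0,h)=0$. Integrating \eqref{energy} and using Tonelli's theorem, we get
\begin{equation}\label{deficit}
\kappa_H+2a_H\int_0^\infty\Lambda(h)h^{-2H}dh\le\beta .
\end{equation}

To compute $\beta$, apply Step 2 to the free stationary process $\bar Y_t=\int_{-\infty}^te^{-(t-r)}dW_r$. It satisfies \eqref{ibp} with $\mu(ds)=e^{-s}ds$, and it has no reflection term. Its spectral density is $\frac{c_H}{2\pi}|\lambda|^{1-2H}(1+\lambda^2)^{-1}$ (see \cite{CKM}). By \eqref{form},
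\[\beta=2a_H\int_0^\infty\E(\bar Y_h-\bar Y_0)^2h^{-2H}dh=\frac1{2\pi}\int_\R\frac{d\lambda}{1+\lambda^2}=\frac12 .\]
Finally,
\[\int_0^\infty\Lambda(h)h^{-2H}dh=\E\int_0^1\Big(\int_\R\bar X_{t+h}|h|^{-2H}dh\Big)d\bar L_t>0 .\]
Indeed, the inner integral is a.s.\ positive for every $t$, and $\E(\bar L_1-\bar L_0)=\E\bar X_0>0$ by \eqref{model} and stationarity. So \eqref{deficit} gives $\kappa_H<\frac12$.
\end{proof}

\end{document}
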